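# Exact Upper Bound on the Variance of Interval Data with Bounded Nesting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing the largest variance $\overline{\sigma^2}$ compatible with $n$ intervals is NP-hard. Ferson, Ginzburg, Kreinovich, Longpré, and Aviles computed it in $O(2^k n^2)$ steps when at most $k$ "narrowed" intervals share a point. We show that the exponential dependence on $k$ can be confined to the *nesting depth* $h\le k$: the length of the longest sequence of narrowed intervals, each strictly inside the previous one. Earlier bounds in terms of $h$ were of the form $n^{h+O(1)}$. We compute $\overline{\sigma^2}$ exactly and deterministically in $O(n\log n)+(2h)^{O(h)}\,n\,(\log 2k)^{O(1)}$ steps. Using a recent single-exponential algorithm for mixed-integer programming, we reduce the factor $(2h)^{O(h)}$ to $2^{O(h)}$ with a randomized algorithm, and we obtain deterministic time $2^{O(h)}L^{O(1)}$ for rational inputs of length $L$. The problem is therefore feasible for $h=O(\log n)$. Under the Exponential Time Hypothesis, it is not feasible for any superlogarithmic bound on $h$.

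## 1 Introduction

### 1.1 Formulation of the Problem

Suppose that each of $n\ge2$ quantities $x_i$ is known only to lie in an interval
$$\mathbf x_i=[\underline x_i,\overline x_i]=[\widetilde x_i-\Delta_i,\ \widetilde x_i+\Delta_i].$$
The average and the variance
$$\mu=\frac1n\sum_{i=1}^n x_i,\qquad \sigma^2=\frac1n\sum_{i=1}^n(x_i-\mu)^2$$
then also range over intervals. Ferson et al. [10] showed that the smallest variance is easy to compute, while computing the largest variance $\overline{\sigma^2}$ is NP-hard. We ask for which data $\overline{\sigma^2}$ can still be computed quickly.

Let $I=\{i:\Delta_i>0\}$, which we assume to be nonempty. For $i\in I$, the *narrowed interval* is
$$[a_i,b_i]=[\widetilde x_i-\Delta_i/n,\ \widetilde x_i+\Delta_i/n].$$
Two numbers describe how these intervals are arranged:

- the *overlap* $k$ is the largest number of narrowed intervals with a common point;
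- the *nesting depth* $h$ is the largest length of a sequence $i_1,\dots,i_h$ with $a_{i_1}<\dots<a_{i_h}$ and $b_{i_h}<\dots<b_{i_1}$.

Always $h\le k$, and the gap can be large. Suppose that the data come from $m$ instruments, and that no interval lies strictly inside another interval from the same instrument. Strict nesting of narrowed intervals implies strict nesting of the original ones, so $h\le m$. If the readings often repeat, $k$ is nevertheless of order $n$.

### 1.2 Methods Based on Overlap Are Exponential in $k$

Theorem 4.2 of [10] computes $\overline{\sigma^2}$ in $O(2^kn^2)$ steps. Xiang [19] reduced this to $O(n\log n)$ for fixed $k$. Černý, Rada, and Sokol [4] obtained $O(n\log n+2^kn)$, and showed that $k$ is small in a model with continuously distributed random midpoints. These bounds are polynomial only for $k=O(\log n)$.

### 1.3 Methods Based on Nesting Have a Degree That Grows with $h$

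Dantsin, Kreinovich, Wolpert, and Xiang [7] gave a feasible algorithm for data without nesting. Xiang, Ceberio, and Kreinovich [20] solved this case in linear time. If the data split into $m$ classes without nesting, one can try every combination of one threshold per class; see [16], and see [1] for a common extension of the overlap and nesting conditions. The smallest possible $m$ is $h$, so this approach takes $n^{h+O(1)}$ steps.

### 1.4 What Is New

We remove $h$ from the exponent of $n$. For every fixed $h$, our running time is linear up to logarithmic factors, whatever the overlap. To our knowledge, it was not previously known whether the degree could be made independent of $h$.

The main new step is Theorem 2.1, which turns the problem into $O(n)$ *concave* maximization problems in at most $h$ integer variables. The tools that we then use to solve these problems are adapted from earlier work and are credited where they appear.

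## 2 First Result: A Concave Formula for $\overline{\sigma^2}$

The variance is convex, so it attains its maximum at a vertex of the box. For $U\subseteq I$, let $\mu(U)$ and $V(U)$ be the average and the variance at the vertex with $x_i=\overline x_i$ for $i\in U$ and $x_i=\underline x_i$ otherwise.

**Chains.** A *chain* is a list of indices along which both $a_i$ and $b_i$ are nonincreasing. We split $I$ into at most $h$ chains; the proof of Theorem 2.1 shows how.

**Zones.** Let $z_0<\dots<z_M$ be the distinct numbers among the $a_i$, the $b_i$, $\min_i\underline x_i-1$, and $\max_i\overline x_i+1$. We call them *breakpoints*. As in [10], we treat separately each *zone* $[p,q]$ between two consecutive breakpoints. Relative to a zone, each $i\in I$ has exactly one of three types:

- *high*, if $a_i\ge q$;
- *low*, if $b_i\le p$;
- *free*, if $a_i\le p$ and $q\le b_i$.

Let $F$ be the set of free indices. A set $U$ is *admissible* if it contains all high indices and no low ones.

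Suppose that $d\le h$ chains contain free indices, and that the $j$-th of them contains $N_j$. Then $\sum_jN_j\le k$. Put
$$B=\{0,\dots,N_1\}\times\dots\times\{0,\dots,N_d\}.$$
For $t\in B$, let $U(t)$ consist of the high indices and, for each $j$, the first $t_j$ free indices of chain $j$. We write $\mu(t)$ and $V(t)$ for $\mu(U(t))$ and $V(U(t))$.

Counts have served as integer variables before, for example for knapsack problems with few distinct weights [9]. Here, however, the widths within a chain may all differ. So $\mu(t)$ is not linear, and $V(t)$ need not be concave. We will replace $V$ by another function.

**The replacement.** For a real $\nu$, let $\hat\nu$ be the point of $[p,q]$ nearest to $\nu$, and put
$$\psi_\nu(u)=(u-\nu)(u-\hat\nu).$$
Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. For admissible $U$, define
$$Q_\nu(U)=V(U)+\psi_\nu(\mu(U))+\sum_{i\in F\cap U}\psi_\nu(b_i)^-+\sum_{i\in F\setminus U}\psi_\nu(a_i)^-,\tag{2.1}$$
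and let $Q_\nu(t)=Q_\nu(U(t))$. The *gain* of a free index is
$$g_i(\nu)=\psi_\nu(b_i)^+-\psi_\nu(a_i)^+.$$

**The repair of a point.** To each $t\in B$ we assign a point $t'\in B$ and a number $\nu\in[z_0,z_M]$. We start from $U=U(t)$.

- If $\mu(t)>q$, take a free $i\in U$ with the smallest $b_i$, and remove it if $b_i<\mu(U)$. Repeat until this test fails or $U$ has no free index.
- If $\mu(t)<p$, take a free $i\notin U$ with the largest $a_i$, and add it if $a_i>\mu(U)$. Repeat until this test fails or $U$ contains all free indices.
- If $p\le\mu(t)\le q$, do nothing.

Ties go to the lowest-numbered chain. Within a chain, we remove from the end and add from the beginning, so the final set has the form $U(t')$.

If nothing changed, put $\nu=\mu(t)$. Otherwise, let $r$ be the last index moved. Put $\nu=\max(\mu(t'),b_r)$ in the first case and $\nu=\min(\mu(t'),a_r)$ in the second.

**Theorem 2.1.**

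*(a) For every zone and every $\nu$, we have $Q_\nu(t)=Q_\nu(0)+\sum_{i\in F\cap U(t)}g_i(\nu)$, and the gains are nonincreasing along each chain. Thus $Q_\nu(t)$ is a sum of concave functions of the single variables $t_j$.*

*(b) If the repair of $t$ produces $t'$ and $\nu$, then $Q_\nu(t)\le V(t')$.*

*(c) We have*
$$\overline{\sigma^2}=\max_{\text{zones}}\ \max_{t\in B}\ \min_{z_0\le\nu\le z_M}Q_\nu(t).$$

All proofs are given in Section 6.

## 3 Second Result: Almost Linear Time for Every Fixed Nesting Depth

A *step* is an arithmetic operation or a comparison, as in [10]. Integer programming subroutines are charged for every bit operation. Logarithms are binary, and all constants in $O(\cdot)$ are absolute.

Our algorithm $\mathcal B$ has three stages.

- First, construct the chains and the zones.
- Second, process each zone. If $d=0$, record the only admissible set. Otherwise, set $S=B$ and repeat the following *query* until $S$ is empty:
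  - choose $t\in B$, repair it to obtain $t'$ and $\nu$, and record $U(t')$;
  - for each $j$, let $\gamma_j=g_i(\nu)$, where $i$ is the free index at position $\max(t_j,1)$ among the free indices of chain $j$;
  - delete from $S$ all points $s$ with $\gamma\cdot(s-t)\le0$.
- Finally, return the recorded set with the largest variance.

The set $S$ is stored as a list of inequalities. The rule for choosing $t$ affects only the running time. Two rules are described in the proofs, and they give the following two theorems.

**Theorem 3.1.** *With a suitable deterministic rule, the algorithm $\mathcal B$ computes $\overline{\sigma^2}$ and a maximizing vertex in*
$$O(n\log n)+(2h)^{O(h)}\cdot n\cdot(\log 2k)^{O(1)}$$
*steps.*

**Theorem 3.2.** *With a suitable randomized rule, which calls the algorithm of [13], the algorithm $\mathcal B$ computes $\overline{\sigma^2}$ and a maximizing vertex in an expected number of steps*
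$$O(n\log n)+2^{O(h)}\cdot n\cdot(\log 2k)^{O(1)}.$$
*The answer is always correct.*

*Comment.* For fixed $k$, both bounds reduce to the known $O(n\log n)$. For data from $m$ instruments, Theorem 3.2 replaces $n^{m+O(1)}$ by $2^{O(m)}\,n\,(\log n)^{O(1)}$. Theorems 2.1 and 3.1 do not depend on the recent preprint [13].

*Example.* Take $\mathbf x_1=[-14,18]$, $\mathbf x_2=[-21,19]$, and $\mathbf x_3=\mathbf x_4=[-3,5]$. The narrowed intervals are $[-2,6]$, $[-6,4]$, $[0,2]$, and $[0,2]$. So $k=4$ and $h=2$, with chains $(1,2)$ and $(3,4)$. In the zone $[0,2]$ all indices are free, and $B=\{0,1,2\}^2$. Three queries suffice.

- For $t=(1,1)$, we get $t'=(1,2)$, $\nu=0$, and $\gamma=(32,4)$. The points $(1,2)$, $(2,0)$, $(2,1)$, $(2,2)$ remain.
- For $t=(2,0)$, we get $t'=(1,0)$, $\nu=4$, and $\gamma=(-80,-8)$. Only $(1,2)$ remains.
- The query $t=(1,2)$ empties $S$.

The best recorded vertex is $(18,-21,5,5)$, and its variance $200.6875$ equals $\overline{\sigma^2}$.

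## 4 Third Result: Logarithmic Nesting Depth Is Feasible

Randomness is unnecessary if we allow a larger polynomial factor. Let $L$ be the binary length of an input with rational endpoints.

**Theorem 4.1.** *For rational endpoints, computing $\overline{\sigma^2}$ reduces in polynomial time to testing the feasibility of mixed-integer linear systems with at most $h$ integer variables. Hence, by [13], $\overline{\sigma^2}$ can be computed deterministically in $2^{O(h)}L^{O(1)}$ bit operations. This is polynomial time when $h=O(\log n)$.*

This class contains all the feasible classes defined by the conditions on $k$ and $h$ in Sections 1.2 and 1.3.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, no deterministic algorithm solves 3-SAT with $v$ variables in time $O(2^{cv})$. Padding the NP-hardness reduction of [10] gives a matching lower bound.

**Theorem 4.2.** *Assume ETH. No deterministic algorithm computes $\overline{\sigma^2}$ in $2^{o(h)}L^{O(1)}$ bit operations. If $\varphi(n)/\log n\to\infty$, then no deterministic polynomial-time algorithm computes $\overline{\sigma^2}$ for all rational inputs with $h\le\varphi(n)$.*

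## 5 What Next?

The earlier algorithms remain preferable in two situations. For data without nesting, the algorithm of [20] avoids our logarithmic factors. When $h$ is close to $k$, the factor $2^k$ in [4] can be smaller than our $2^{O(h)}$, whose base we have not estimated.

This leaves two questions. Is $O(n\log n)$ time possible for every fixed $h$? Can the bound of Theorem 3.2 be achieved deterministically?

## 6 Proofs

We use the following known results. In (K) and (M), $\ell$ denotes the binary length of a rational system of linear inequalities.

- **(K)** An integer solution of a system in $d$ variables can be found, or shown not to exist, in $(2d)^{O(d)}\ell^{O(1)}$ bit operations (Kannan [14]).
- **(M)** For a system with $d$ integer variables and any number of real variables, the same can be done deterministically in $2^{O(d)}\ell^{O(1)}$ bit operations [13].
- **(D)** If every subfamily of at most $2^d$ members of a finite family of convex sets in $\mathbb R^d$ has a common integer point, then so does the whole family (Doignon [8]).
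- **(S)** Closed half-spaces cut out at most $(N+1)^{d+1}$ different subsets of an $N$-point set in $\mathbb R^d$ (Sauer's lemma [17]).

By bisection, (K) and (M) also optimize linear functions of bounded integer variables, within bounds of the same form.

### Proof of Theorem 2.1

**1°.** We first construct the chains, by the classical patience sorting method. Scan $I$ in increasing lexicographic order of $(a_i,b_i)$. Put each $i$ on the first pile whose top index $i'$ has $b_{i'}\le b_i$, and open a new pile if there is none.

The values $b$ at the tops strictly decrease from pile to pile. So the right pile can be found by binary search, and the total cost is $O(n\log n)$. Each pile, read from the top, is a chain.

When $i$ is put on pile $j>1$, the top $i'$ of pile $j-1$ has $b_{i'}>b_i$. Since $i'$ was scanned earlier, $a_{i'}<a_i$. Following these links gives $j$ strictly nested intervals, so there are at most $h$ piles.

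**2°.** Adding $i$ to $U$ increases the average by $w_i=b_i-a_i>0$. For any monic quadratic $\psi$, we have $\frac1n\sum_i\psi(x_i)=\sigma^2+\psi(\mu)$. Moreover,
$$\frac{\psi(\overline x_i)-\psi(\underline x_i)}{n}=w_i\,\psi'(\widetilde x_i)=\psi(b_i)-\psi(a_i).$$
Therefore
$$V(U)+\psi(\mu(U))=V(\emptyset)+\psi(\mu(\emptyset))+\sum_{i\in U}\bigl(\psi(b_i)-\psi(a_i)\bigr).\tag{6.1}$$

**3°.** Let us prove (a). By (2.1), (6.1), and the identity $y+y^-=y^+$, adding a free index $i$ to an admissible set changes $Q_\nu$ by exactly $g_i(\nu)$.

The function $\psi_\nu^+$ is convex, nonnegative, and zero at $\hat\nu$. So it is nonincreasing to the left of $\hat\nu$ and nondecreasing to the right. Free indices satisfy $a_i\le\hat\nu\le b_i$. Hence, along a chain, $\psi_\nu(b_i)^+$ does not increase and $\psi_\nu(a_i)^+$ does not decrease. This proves (a).

We will need one consequence. Take any $t\in B$ and any $\nu$, and define $\gamma$ as in Section 3. Let $U$ be an admissible set with $s_j$ free indices in chain $j$; they need not be the first ones. Within chain $j$, members of $U\setminus U(t)$ have gain at most $\gamma_j$, and members of $U(t)\setminus U$ have gain at least $\gamma_j$. Thus
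$$Q_\nu(U)\le Q_\nu(t)+\gamma\cdot(s-t).\tag{6.2}$$

**4°.** Let us prove (b). If $\mu(t)\in[p,q]$, then $\psi_\nu(u)=(u-\mu(t))^2$, and $Q_\nu(t)=V(t)$.

**4.1°.** Suppose that $\mu(t)>q$. Then $\nu\ge q$ and $\hat\nu=q$, so $\psi_\nu$ is negative only on $(q,\nu)$. Every free index has $a_i<q$. Every free index remaining in $U(t')$ has $b_i\ge\nu$, by the stopping test and the order of removal. Hence both sums in (2.1) vanish at $t'$, and
$$Q_\nu(t')=V(t')+\psi_\nu(\mu(t')).$$
If nothing was removed, then $t'=t$ and $\nu=\mu(t)$, so (b) follows.

**4.2°.** Otherwise, every removed index has $q\le b_i\le b_r\le\nu$. Its gain is therefore $-\psi_\nu(a_i)\le0$. Keeping only the gain of $r$, we obtain
$$Q_\nu(t)\le V(t')+\psi_\nu(\mu(t'))-\psi_\nu(a_r).\tag{6.3}$$
The index $r$ was removed because $b_r<\mu(t')+w_r$. Hence $a_r<\mu(t')\le\nu$. By convexity,
$$\psi_\nu(\mu(t'))\le\max\bigl(\psi_\nu(a_r),\psi_\nu(\nu)\bigr)=\psi_\nu(a_r).$$
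Together with (6.3), this gives (b).

**4.3°.** The case $\mu(t)<p$ is symmetric. Now $\psi_\nu$ is negative only on $(\nu,p)$, and both sums again vanish at $t'$. This settles the case in which nothing was added. Each added index has gain $\psi_\nu(b_i)\ge0$, so (6.3) holds with $b_r$ in place of $a_r$. Finally, $\nu\le\mu(t')<b_r$, and convexity applies as before.

**5°.** Let us prove (c). By (b), its right-hand side is at most $\overline{\sigma^2}$.

For the opposite inequality, compare neighboring vertices, as in [10]. Formula (6.1) with $\psi(u)=(u-\mu(U))^2$ gives
$$V(U\cup\{i\})-V(U)=2w_i\,(a_i-\mu(U))\quad\text{for } i\notin U,$$
$$V(U\setminus\{i\})-V(U)=2w_i\,(\mu(U)-b_i)\quad\text{for } i\in U.$$
Let $U^*$ be a maximizer of $V$ with as many elements as possible, and let $\mu^*=\mu(U^*)$. Call the zone with $p<\mu^*\le q$ the *optimal zone*. In this zone, the first formula shows that $U^*$ contains every high index. The second shows that it contains no low index. So $U^*$ is admissible.

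Let $t_j^*$ be the number of free indices of $U^*$ in chain $j$. Every $\psi_\nu$ is nonnegative on $[p,q]$. Hence (2.1), and (6.2) with $s=t=t^*$, give
$$\overline{\sigma^2}\le Q_\nu(U^*)\le Q_\nu(t^*)\quad\text{for all }\nu.\tag{6.4}$$
This proves (c). ∎

### Proof of Theorem 3.1

**1°.** The algorithm is correct for every rule that empties $S$. Consider the optimal zone. If $d=0$, then $U^*$ is recorded. Otherwise, some query $t$ deletes $t^*$, so $\gamma\cdot(t^*-t)\le0$. By (6.4), (6.2), and Theorem 2.1(b),
$$\overline{\sigma^2}\le Q_\nu(U^*)\le Q_\nu(t)+\gamma\cdot(t^*-t)\le V(t').$$
This query therefore records a maximizer.

**2°.** Next we bound the cost of a repair. In each chain, the high indices come first, then the free ones, then the low ones. The boundaries move monotonically as we pass through the at most $2n+1$ zones, so maintaining them costs $O(hn)$ steps in total.

Store the prefix sums of $b_i-a_i$ and $b_i^2-a_i^2$ along each chain. By (6.1) with $\psi(u)=u^2$, we can then compute $\mu(t)$ and $V(t)$ in $O(h)$ steps.

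Suppose that $\mu(t)>q$; the case $\mu(t)<p$ is symmetric. Consider the free members of $U(t)$ in their order of removal. Along this order, $b_i$ does not decrease, while the average after deleting all predecessors of $i$ decreases. So $i$ is removed exactly when $b_i$ is smaller than that average.

This condition can be tested with one binary search in each chain. A binary search over such tests then finds each $t_j'$. Thus $t'$, $\nu$, and $\gamma$ cost $O(h^2\log^2 2k)$ steps.

**3°.** The coordinates of $\gamma$ are arbitrary real numbers. We replace $\gamma$ by a short integer vector $\overline\gamma$ such that $\gamma\cdot v$ and $\overline\gamma\cdot v$ have the same sign for all integer $v$ with $\|v\|_1\le k$. This is the construction of Frank and Tardos [11], which we recall in order to count its steps.

If $\gamma=0$, take $\overline\gamma=0$. Otherwise, scale $\gamma$ so that $\|\gamma\|_\infty=1$, and put $R=(4k)^d$. By bisection, find a short rational vector $\gamma'$ with $\|\gamma-\gamma'\|_\infty\le1/(4kR)$. By Dirichlet's approximation theorem, there are an integer $r\in[1,R]$ and an integer vector $\kappa$ with
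$$\|r\gamma'-\kappa\|_\infty\le\frac1{4k}.$$
We find them by solving an integer system in $d+1$ variables.

The vector $\eta=r\gamma-\kappa$ satisfies $\|\eta\|_\infty\le1/(2k)$. It vanishes wherever $\gamma_j\in\{0,\pm1\}$, so its support is smaller than that of $\gamma$. Also $|\eta\cdot v|\le1/2$. Hence $\gamma\cdot v$ has the sign of $\kappa\cdot v$ if this integer is nonzero, and the sign of $\eta\cdot v$ otherwise. Compute $\overline\eta$ recursively, and put
$$\overline\gamma=(k\|\overline\eta\|_\infty+1)\,\kappa+\overline\eta.$$

The recursion has depth at most $d$, and $\|\kappa\|_\infty\le R$. So the entries of $\overline\gamma$ have $O(d^2\log2k)$ bits. The cost is $(d\log 2k)^{O(1)}$ steps, plus at most $d$ integer systems of length $(d\log 2k)^{O(1)}$.

Since $\|s-t\|_1\le k$ for $s,t\in B$, a query just adds the inequality $\overline\gamma\cdot(s-t)\ge1$ to the description of $S$.

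**4°.** We now give the rule for choosing $t$. It uses residue classes, as do Dadush, Eisenbrand, and Rothvoss [6], and a large inscribed simplex, as does Lenstra [15].

We empty the $(d+1)^d$ residue classes modulo $d+1$ one after another. Let $T\neq\emptyset$ be the part of $S$ in the current class, and let $e$ be the dimension of its affine hull. We measure volumes after projecting onto $e$ coordinates on which this hull projects bijectively. These coordinates stay fixed while the hull is unchanged. Every $e$-dimensional polytope with vertices in $T$ then has volume between $1/d!$ and $k^d$.

**4.1°.** We find affinely independent $v_0,\dots,v_e\in T$ such that every $s\in T$ has barycentric coordinates $|\beta_i(s)|\le2$.

Start with any point of $T$. Given some points, write down equations for their affine hull, and minimize and maximize each left-hand side over $T$. This either yields a point outside the hull or shows that the hull contains $T$.

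Once we have $e+1$ points, minimize and maximize each $\beta_i$ over $T$. If some $|\beta_i(s)|>2$, replace $v_i$ by $s$. This more than doubles the volume of the simplex, so it happens at most $\log(d!\,k^d)$ times. By Cramer's rule, all the objective functions have coefficients of $(d\log2k)^{O(1)}$ bits.

**4.2°.** We query the point
$$t=v_0+\frac1{d+1}\sum_{i=1}^e(v_i-v_0).$$
It is an integer point, because the $v_i$ are congruent modulo $d+1$. It is a convex combination of the $v_i$ with all weights at least $1/(d+1)$. In particular, $t\in B$.

Let $f(s)=\gamma\cdot(s-t)$. If $f(v_i)=0$ for all $i$, the query empties $T$. This always happens when $e=0$.

Otherwise, since $f(t)=0$, some $f(v_i)$ is negative. Scale $f$ by a positive factor so that $\min_if(v_i)=f(v_r)=-1$. The bound on the weights gives $|f(v_i)|\le d$ for all $i$. Hence $f\le2d(d+1)$ on $P=\operatorname{conv}T$.

Put $\varepsilon=1/(2(d+1)^2)$. On the subset $v_r+\varepsilon(P-v_r)$ of $P$, we have
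$$f\le-1+\varepsilon\,(1+2d(d+1))<0.$$
The new convex hull of $T$ misses this subset. So either $T$ becomes empty, or its dimension drops, or the volume of its convex hull is multiplied by at most $1-\varepsilon^d$.

**4.3°.** Each dimension therefore lasts for at most $1+\varepsilon^{-d}\ln(d!\,k^d)$ queries. Summing over the dimensions and residue classes, a zone needs $(2d)^{O(d)}\log2k$ queries.

**5°.** All integer systems above have at most $d+1$ variables. Both their lengths and their number per zone are at most $(2d)^{O(d)}(\log2k)^{O(1)}$. By (K) and Part 2°, a zone costs $(2h)^{O(h)}(\log2k)^{O(1)}$ steps. Adding the initial sorting gives the stated bound. ∎

### Proof of Theorem 3.2

Parts 1°–3° of the previous proof remain valid, and we now solve all systems by (M). Only the rule for choosing $t$ changes. It approximates an integer centerpoint of $S$, a notion used for cutting-plane methods by Basu and Oertel [2]. Put
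$$\Lambda=\lceil\log|B|\rceil=O(d\log2k),\qquad D=(d+1)(\Lambda+1)+2,\qquad E=2^{d+1}D.$$
By (S), closed half-spaces cut out at most $2^{D-2}$ subsets of $S$.

**1°.** Each *round* begins by choosing $l\in\{0,\dots,\Lambda\}$ uniformly at random. Call $l$ *correct* if $2^{l-1}<|S|\le2^l$. This has probability $1/(\Lambda+1)$.

We sample from $S$ by the isolation method of Valiant and Vazirani [18]. Let $\tau=2^\Lambda$ and $W=2^{l+1}\tau$. In one *trial*, choose $\xi_0,\dots,\xi_d$ independently and uniformly modulo $W$. Mark the points $s\in S$ for which
$$H(s)=\Bigl(\xi_0+\sum_j\xi_js_j\Bigr)\bmod W<\tau.$$
The trial *succeeds* if exactly one point is marked, and it then returns this point.

The marked points are described by a system with one additional integer variable. So we can test success by minimizing and maximizing each coordinate.

**2°.** Each point is marked with probability $\pi=2^{-l-1}$. These events are pairwise independent. Indeed, for $s\ne s'$, the difference $H(s')-H(s)$ modulo $W$ is independent of $H(s)$. It is uniform on the multiples of a power of two that divides all entries of $s'-s$. This power is at most $\max_jN_j<\tau$, so it divides $\tau$. Hence, given $H(s)$, the point $s'$ is marked with probability $\tau/W=\pi$.

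Suppose that $l$ is correct, so that $1/4<\pi|S|\le1/2$. A trial returns any given point with probability between $\pi(1-\pi|S|)\ge\pi/2$ and $\pi$. So it succeeds with probability more than $1/8$. Conditional on success, its output has a distribution $\omega$ with
$$\omega(s)\le\frac2{|S|}\quad\text{for all }s\in S.\tag{6.5}$$

**3°.** The round performs $32DE$ independent trials. It splits the first $DE$ outputs into $D$ groups $G_1,\dots,G_D$ of size $E$, and queries an integer point
$$t\in\operatorname{conv}G_1\cap\dots\cap\operatorname{conv}G_D.$$
Finding $t$ is a system with $d$ integer and $DE$ real variables. If there are too few outputs, or no such $t$ exists, the round ends without a query.

**4°.** Suppose again that $l$ is correct. For the analysis, continue the trials indefinitely, so that the groups consist of independent samples from $\omega$. We bound the probabilities of three bad events.

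**4.1°.** The expected number of trials needed is at most $8DE$. By Markov's inequality, more than $32DE$ are needed with probability at most $1/4$.

**4.2°.** Consider the sets $\operatorname{conv}A$ with $A\subseteq S$ and $\omega(A)>1-2^{-d}$. Any $2^d$ of them share a point of $S$. By (D), all of them share an integer point $c$. Every closed half-space containing $c$ has measure at least $2^{-d}$; otherwise the points of $S$ outside it would form one of the sets $A$.

If $c\notin\operatorname{conv}G_r$, then some closed half-space containing $c$ misses $G_r$. The probability that this happens for some $r$ is at most
$$D\,2^{D-2}(1-2^{-d})^E\le D\,2^{D-2}\exp(-2D)\le\frac14.$$

**4.3°.** A fixed set of measure at most $1/(2E)$ meets all $D$ groups with probability at most $2^{-D}$. So the probability that some closed half-space of such small measure meets all groups is at most $1/4$.

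**5°.** With probability at least $1/4$, none of these events occurs, and a point $t$ is found. The set $\{s:\gamma\cdot(s-t)\le0\}$ meets every group, because $t$ lies in the convex hull of each. Its measure therefore exceeds $1/(2E)$. By (6.5), the query deletes more than $|S|/(4E)$ points.

Thus, whatever happened earlier, each round deletes this fraction of $S$ with probability at least $1/(4(\Lambda+1))$. At most $4E\Lambda$ such rounds empty $S$. So the expected number of rounds is at most $16E\Lambda(\Lambda+1)$.

To keep the list of inequalities short, restart the zone from $S=B$ after twice this number of rounds. Each attempt finishes with probability at least $1/2$. Within an attempt, all systems have at most $d+1$ integer variables, and both their number and their lengths are at most $2^{O(d)}(\log2k)^{O(1)}$. By (M), the expected cost of a zone is $2^{O(h)}(\log2k)^{O(1)}$. ∎

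### Proof of Theorem 4.1

**1°.** Multiply all endpoints by a common denominator. This preserves $h$, multiplies the variance by a known factor, and keeps the length polynomial. Now $n^2\overline{\sigma^2}$ is an integer of polynomial length. By bisection, it suffices to decide whether $n^2\overline{\sigma^2}\ge\Theta$ for a given integer $\Theta$. Put $\theta=(\Theta-\frac12)/n^2$.

**2°.** We need a short linear approximation of $\phi(\zeta)=\zeta(1-\zeta)$ on $[0,1]$. We use the sawtooth construction of Yarotsky [21], relaxed to inequalities as in [3]. Introduce real variables with
$$0\le\zeta_0\le1,\qquad0\le\zeta_l\le\min(2\zeta_{l-1},\,2-2\zeta_{l-1})\quad(1\le l\le J),\tag{6.6}$$
and let $Y=\sum_{l=1}^J4^{-l}\zeta_l$.

For $\zeta'=\min(2\zeta,2-2\zeta)$, we have $4\phi(\zeta)=\zeta'+\phi(\zeta')$. The right-hand side increases with $\zeta'$ on $[0,1]$. So (6.6) implies $4\phi(\zeta_{l-1})\ge\zeta_l+\phi(\zeta_l)$, and by induction
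$$\phi(\zeta_0)\ge Y+4^{-J}\phi(\zeta_J)\ge Y.$$
If $\zeta_1,\dots,\zeta_J$ are successively set to their upper bounds, the first inequality is an equality, and $Y\ge\phi(\zeta_0)-4^{-J}$.

**3°.** For a zone $[p,q]$, put $\delta=q-p$. Choose the least $J\ge1$ with $\delta^24^{-J}\le1/(2n^2)$. Consider the system consisting of $t\in B$, the inequalities (6.6), and
$$\theta\le Q_z(t)\quad\text{for every breakpoint }z,\tag{6.7}$$
$$\theta+\delta^2(\zeta_0-Y)\le Q_p(t),\qquad\theta+\delta^2(1-\zeta_0-Y)\le Q_q(t).\tag{6.8}$$

By Theorem 2.1(a), the contribution of chain $j$ to $Q_z(t)$ is the minimum of $N_j$ affine functions of $t_j$. Replace this contribution by a real variable bounded above by each of these functions. The result is a linear system of polynomial length, which is feasible exactly when the original one is. Its only integer variables are $t_1,\dots,t_d$.

We claim that the system of some zone is feasible if and only if $n^2\overline{\sigma^2}\ge\Theta$.

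**4°.** Suppose that $n^2\overline{\sigma^2}\ge\Theta$, so that $\theta+1/(2n^2)\le\overline{\sigma^2}$. In the optimal zone, take $t=t^*$ and $\zeta_0=(\mu^*-p)/\delta$, and set the other $\zeta_l$ to their upper bounds. Then (6.7) follows from (6.4). Also,
$$\theta+\delta^2(\zeta_0-Y)\le\overline{\sigma^2}+(\mu^*-p)^2=Q_p(U^*)\le Q_p(t^*).$$
The second inequality in (6.8) follows in the same way, since $1-\zeta_0-\phi(\zeta_0)=(1-\zeta_0)^2$.

**5°.** Conversely, suppose that the system of some zone has a solution. Since $n^2\overline{\sigma^2}$ is an integer, it suffices to prove $\theta\le\overline{\sigma^2}$.

**5.1°.** Let $\mu(t)\in[p,q]$, and put $u=p+\delta\zeta_0$. From $Y\le\phi(\zeta_0)$ and (6.8), we get
$$\theta+(u-p)^2\le V(t)+(\mu(t)-p)^2,\qquad\theta+(q-u)^2\le V(t)+(q-\mu(t))^2.$$
If $u\ge\mu(t)$, the first inequality gives $\theta\le V(t)$. Otherwise, the second one does.

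**5.2°.** Let $\mu(t)\notin[p,q]$. The repair of $t$ gives $t'$ and a number $\nu\in[z_0,p]\cup[q,z_M]$. On every zone other than $[p,q]$, the function $\nu\mapsto Q_\nu(t)$ is affine: $\hat\nu$ is constant there, and none of the terms $\psi_\nu(a_i)$, $\psi_\nu(b_i)$ changes sign. Hence (6.7) and Theorem 2.1(b) give $\theta\le Q_\nu(t)\le V(t')$.

This proves the claim, and (M) gives the running time. ∎

### Proof of Theorem 4.2

**1°.** The partition problem asks whether positive integers $s_1,\dots,s_m$ have a signed sum equal to $0$. By the sparsification lemma [12], ETH also excludes subexponential time in the total number of variables and clauses. The standard reductions from 3-SAT, through subset sum, to partition [5] produce linearly many integers. So, under ETH, there is a $c>0$ such that partition cannot be solved in time $2^{cm}$ times a polynomial in the input length.

**2°.** Following [10], take the intervals $[-s_i,s_i]$, and append $n-m$ copies of $[0,0]$. Then $h\le m$, and
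$$\sigma^2=\frac1n\sum_ix_i^2-\mu^2\le\frac1n\sum_{i=1}^ms_i^2.$$
Equality is attainable exactly when the required signs exist. With $n=m$, this excludes time $2^{o(h)}L^{O(1)}$.

**3°.** For the second statement, fix $\varepsilon>0$ and take $n=\lceil2^{\varepsilon m}\rceil$. For all large $m$, we have $n\ge m$ and $h\le m\le\varphi(n)$. A polynomial-time algorithm would then solve partition in time $2^{O(\varepsilon m)}$ times a polynomial in the input length. For small $\varepsilon$, this contradicts Part 1°. ∎
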